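\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lft}{\operatorname{left}}
\newcommand{\rgt}{\operatorname{right}}

\begin{document}
\title{A logarithm-free hypergraph Moore bound\\ under polynomial sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
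The hypergraph Moore bound says that, for fixed $k\ge3$, every $k$-uniform hypergraph with $n$ vertices and $Cn(n/r)^{k/2-1}$ hyperedges has an even cover of size $O(r\log(en/r))$. Hsieh, Kothari and Mohanty proved a version with an extra logarithm in the density, which was removed in 2026 by Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang and by Schmidhuber and Hastings. A logarithm remains in the size of the cover, since random hypergraphs only give a lower bound of order $r$.

We remove both logarithms for random sparsifications of arbitrary hypergraphs. Suppose that the hyperedges are kept independently, with any probabilities bounded by $(r/n)^{\varepsilon}$ for a fixed $\varepsilon>0$. If $Cn(n/r)^{k/2-1}$ hyperedges survive in expectation, then an even cover of size $O(r)$ survives with probability at least $1-2^{-10r}$. This is optimal up to constants depending on $k$ and $\varepsilon$. We also show that every hypergraph whose density is polynomially above the threshold for size $g$ has, for some $j=\Theta(g)$, at least as many even covers of size $j$ as a random hypergraph, up to a factor $e^{O(j)}$.

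Both results come from one inequality, valid for worst-case hypergraphs, that also implies the theorem of Hsieh, Kothari and Mohanty. We do not improve the 2026 girth bound for hypergraphs that are not sparsified.
\end{abstract}

\section{Introduction}

Are random hypergraphs the best at avoiding short cycles? We study this question for \emph{even covers}, the nonempty sets of hyperedges that cover each vertex an even number of times. The size of a smallest even cover is the \emph{girth}. For graphs, the Moore bound of Alon, Hoory and Linial~\cite{AHL02} shows that the random construction is optimal up to a constant factor in the girth. For $k$-uniform hypergraphs with $k\ge 3$, no such statement is known.

\medskip
\noindent\textbf{Even covers and sparse codes.}
The even covers of a $k$-uniform hypergraph are the nonzero codewords of a binary code whose parity check matrix has $k$ ones in each column. The girth is the distance of this code, and the numbers of even covers of each size form its weight distribution. This connection motivated the work of Naor and Verstra\"ete~\cite{NV08}. Short even covers are also the building blocks of the unsatisfiability witnesses of Feige, Kim and Ofek~\cite{FKO06}, who found them in uniformly random hypergraphs by the second moment method.

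\medskip
\noindent\textbf{The hypergraph Moore bound.}
Feige~\cite{Fei08} conjectured that $Cn(n/r)^{k/2-1}$ hyperedges always force an even cover of size $O(r\log n)$. Guruswami, Kothari and Manohar~\cite{GKM22} proved this with a polylogarithmic loss in the density, using the Kikuchi matrices of~\cite{WEM19}. Hsieh, Kothari and Mohanty~\cite{HKM23} reduced the loss to one factor of $\log n$, and it was lowered further for odd $k$ in~\cite{HKMMS24}. Two independent papers then proved the conjecture. The following form is due to Schmidhuber and Hastings.

\begin{theorem}[\cite{BKNPW26,SH26}]\label{thm:known}
There is a constant $C$ such that, for $k\ge3$ and $1\le r\le n$, every $k$-uniform hypergraph with $n$ vertices and more than $Cn(n/r)^{k/2-1}$ hyperedges has an even cover of size at most $Cr\log(en/r)$.
\end{theorem}

\noindent\textbf{The remaining logarithm.}
At this density, the first moment calculation for a uniformly random hypergraph rules out even covers only up to size $cr$. The factor $\log(n/r)$ between the two bounds has a clear source. The proofs of Theorem~\ref{thm:known} work in a graph with $(n/r)^{\Theta(r)}$ vertices, in which the number of essentially different walks grows by a constant factor per step. It takes $r\log(n/r)$ steps before two walks are forced to meet.

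\subsection{Our results}

Our main theorem shows that this logarithm disappears when an arbitrary hypergraph is sparsified at a polynomial rate. The parameter $\theta$ interpolates between that setting and the worst case.

\begin{theorem}\label{thm:main}
For every $k\ge3$ there is a constant $C$ such that the following holds for all integers $1\le r\le n$ and $\theta\ge1$. Let $\bH$ contain each $k$-subset $e$ of $[n]$ independently with probability $p_e$, where
\[
\max_e p_e\le\Big(\frac rn\Big)^{1/\theta}
\qquad\text{and}\qquad
\sum_e p_e\ge C\theta\, n\Big(\frac nr\Big)^{k/2-1}.
\]
Then $\bH$ has an even cover of size at most $8k\theta r$ with probability at least $1-2^{-10\theta r}$.
\end{theorem}

We assume nothing about the support, degrees or codegrees of $(p_e)$. For $r\le n/2$, taking $\theta=\lceil\log_2(n/r)\rceil$ and $p_e\in\{0,1/2\}$ gives the main theorem of~\cite{HKM23}. At the other extreme, $\theta$ is constant and no logarithm is left.

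\begin{corollary}\label{cor:main}
Fix $k\ge3$ and $\varepsilon>0$. There is a constant $C$ such that, if $\max_e p_e\le(r/n)^{\varepsilon}$ and $\sum_e p_e\ge Cn(n/r)^{k/2-1}$, then $\bH$ has an even cover of size at most $8k\lceil1/\varepsilon\rceil r$ with probability at least $1-2^{-10r}$.
\end{corollary}

Theorem~\ref{thm:known} gives $O(r\log(en/r))$ for these hypergraphs, and we are not aware of a better previous bound for general $(p_e)$. The new bound is optimal up to a constant factor (Section~\ref{sec:tight}). So, among all product distributions with such probabilities, the uniform one has the largest girth up to a constant.

The proof rests on a deterministic count, which has a consequence involving no randomness. For $m$ hyperedges on $n$ vertices, put
\[
\rho_j=\frac mj\Big(\frac jn\Big)^{k/2}.
\]
A random hypergraph has at most $O(\rho_j)^j$ even covers of size $j$ in expectation.

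\begin{theorem}[Counting even covers]\label{thm:count}
Fix $k\ge3$ and $\varepsilon>0$. There is a constant $C$ such that, if $C\le g\le n$ and $\rho_g\ge C(n/g)^{\varepsilon}$, then every $k$-uniform hypergraph with $n$ vertices and $m$ hyperedges has at least $(\rho_j/C)^j$ even covers of size $j$, for some $j\in[g/C,g]$.
\end{theorem}

This count is optimal up to the value of $C$. Applying Theorem~\ref{thm:known} to random subhypergraphs loses a factor $\log^{k/2-1}(en/g)$ in the base of the exponential.

Our results leave the worst-case girth open. At the density of Theorem~\ref{thm:known}, increasing $r$ in Theorem~\ref{thm:main} gives covers of size $O(\theta^{k/(k-2)}r)$, as long as the new value of $r$ is at most $n$. This improves on Theorem~\ref{thm:known} when $\theta\ll\log^{1-2/k}(n/r)$, but not for larger $\theta$. We do not know whether the factor $\theta$ in the density is needed.

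\paragraph{Key ideas.}
A sparsified hypergraph has too few short walks for two of them to be forced to meet. We therefore count even covers \emph{before} sparsifying, and then show that one survives.

For the survival step, we prove that the expected number of short even covers controls their appearance, up to a factor of two in the sampling rate and in the size. General threshold theorems~\cite{FKNP21,PP24} lose a logarithm in the size, which would cancel our gain. We avoid this loss by combining the linear structure of even covers with an inequality of the type proved by Talagrand~\cite[Section~2.3]{Tal95}. Samorodnitsky~\cite{Sam20} proved a related comparison between weight distributions and erasures, with no restriction on the size of the codeword.

For the counting step, we use a Kikuchi-type walk that replaces its \emph{entire} state at each step. Two walks with the same ends give an even cover, but repeated hyperedges cancel, so one cover may come from many pairs of walks. We control this by exposing each walk from the step with the least cancellation. Pairing hyperedges with a common center, keeping two colors in the state, and the codegree thresholds in our decomposition are adapted from~\cite{GKM22,HKM23}. Our deletion step uses an encoding argument in the spirit of~\cite{ALWZ21}. The proofs do not use Theorem~\ref{thm:known}.

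\paragraph{Organization.}
Section~\ref{sec:warmup} reduces Theorem~\ref{thm:main} to a counting lemma, which Section~\ref{sec:counting} proves for even and odd $k$ together. Section~\ref{sec:tight} proves Theorem~\ref{thm:count} and the matching bounds.

\section{Warm-up: from counting to existence}\label{sec:warmup}

We identify a hypergraph $\cH$ with its set of hyperedges. We write $\cH_p$ for the subhypergraph that keeps each hyperedge independently with probability $p$. Let $\cC_T(\cH)$ consist of the empty set and all even covers of $\cH$ of size at most $T$.

\subsection{The first moment suffices}

\begin{lemma}\label{lem:threshold}
For every hypergraph $\cH$, every $T\ge1$ and every $0<q<1/2$,
\[
\Pr\big[\cH_{2q}\text{ has no even cover of size at most }2T\big]
\le\Big(\sum_{E\in\cC_T(\cH)}q^{|E|}\Big)^{-1}.
\]
\end{lemma}

Let $\cG$ be a nonempty family of subsets of $\cH$ that is closed under taking subsets. Write $d_{\cG}(S)$ for the least number of elements whose removal puts $S$ in $\cG$.

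\begin{claim}\label{claim:distance}
For every such family, $\E\big[2^{d_{\cG}(\cH_q)}\big]\cdot\Pr[\cH_{2q}\in\cG]\le1$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:threshold} by Claim~\ref{claim:distance}]
Let $\cG$ be the family of subhypergraphs with no even cover of size at most $2T$. Suppose that $S\setminus F\in\cG$. Distinct members of $\cC_T(S)$ have distinct intersections with $F$, since otherwise their symmetric difference would be an even cover of size at most $2T$ in $S\setminus F$. Hence $|\cC_T(S)|\le2^{d_{\cG}(S)}$, and
\[
\sum_{E\in\cC_T(\cH)}q^{|E|}=\E|\cC_T(\cH_q)|\le\E\big[2^{d_{\cG}(\cH_q)}\big]\le\frac1{\Pr[\cH_{2q}\in\cG]}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:distance}]
Following Talagrand's method, we induct on $|\cH|$. The empty case is trivial. Fix $e\in\cH$, and define families of subsets of $\cH\setminus\{e\}$ by
\[
\cG_0=\{S:S\in\cG\},\qquad \cG_1=\{S:S\cup\{e\}\in\cG\}\subseteq\cG_0.
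\]
Let $a_0>0$ and $a_1=xa_0$ be their probabilities at rate $2q$, so $0\le x\le1$. For $S\not\ni e$,
\[
d_{\cG}(S)=d_{\cG_0}(S),\qquad d_{\cG}(S\cup\{e\})\le\min\{1+d_{\cG_0}(S),\,d_{\cG_1}(S)\}.
\]
If $\cG_1$ is empty, we read $d_{\cG_1}$ and $1/x$ as infinite. By induction,
\[
\E\big[2^{d_{\cG}(\cH_q)}\big]\le\frac{1-q+q\min\{2,1/x\}}{a_0}\le\frac{1+2q(1-x)}{a_0}.
\]
Since $\Pr[\cH_{2q}\in\cG]=a_0(1-2q(1-x))$, the product is at most $1$.
\end{proof}

\subsection{Reduction to a counting lemma}

The following inequality is the core of the paper.

\begin{lemma}[Weighted count of even covers]\label{lem:count}
For every $k\ge3$ there is a constant $B\ge4$ with the following property. Let $r,L\ge1$ be integers, let $T=4rL$, and let $\lambda\ge\max\{B,n/r\}$. Let $\cH$ be a $k$-uniform hypergraph with $n$ vertices and $m$ hyperedges, and suppose that $q:=BLr\lambda^{k/2}/m\le1$. Then
\[
\sum_{E\in\cC_T(\cH)}q^{|E|}\big(q\lambda^{k/L}\big)^{(T-|E|)/2}\ge2^T.
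\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main} by Lemma~\ref{lem:count}]
Put $p=(r/n)^{1/\theta}$. First form $\cH$ by keeping each $e$ with probability $p_e/p$. Then $\bH$ has the law of $\cH_p$. We have $\E|\cH|\ge C\theta r$. So for large $C$, the Chernoff bound gives
\[
|\cH|\ge\frac{C\theta}{2p}\,n\Big(\frac nr\Big)^{k/2-1}
\]
except with probability $2^{-12\theta r}$. Fix such an $\cH$, and take $\lambda=Bn/r$ and $L=k\theta$. If $C\ge2kB^{2+k/2}$, the parameter $q$ of Lemma~\ref{lem:count} is at most $p/B$. Thus $q\lambda^{k/L}\le1$, and the lemma gives $\sum_{E\in\cC_T(\cH)}q^{|E|}\ge2^T$ with $T=4k\theta r$.

By Lemma~\ref{lem:threshold}, $\cH_{2q}$ has an even cover of size at most $8k\theta r$ except with probability $2^{-T}\le2^{-12\theta r}$. The same holds for $\cH_p$, because $2q\le p$. The two failure probabilities sum to at most $2^{-10\theta r}$.
\end{proof}

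Corollary~\ref{cor:main} is the case $\theta=\lceil1/\varepsilon\rceil$.

\subsection{Overview of the counting argument}

Here is an informal account for $k=2h$, with $\lambda=n/r$ and $m=Kr\lambda^h$. We ignore factors $e^{O(T)}$ and treat $L$ as a constant. Split each hyperedge into a left and a right half. A \emph{layer} consists of $r$ hyperedges, and its two \emph{states} are the unions of its left halves and of its right halves. There are $(K\lambda^h)^r$ layers and only $\lambda^{hr}$ states. So a state should leave about $K$ choices for each hyperedge.

Build a walk of $L$ layers in which consecutive layers share a state. Two independent walks have the same ends with probability at least $\lambda^{-2hr}$, and then their sum has only even degrees. Now fix an even cover $E$. Each hyperedge of $E$ that the walks must use costs a factor $1/K$. Each walk also pays $\lambda^{-hr}$ to start inside $E$. The powers of $\lambda$ cancel exactly, which suggests $\sum_EK^{-|E|}\gtrsim1$.

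The difficulty is that the first layer need not lie in $E$, because its hyperedges may cancel. However, if $N$ occurrences cancel in total, then some layer of each walk loses at most $N/L$ of them. Starting from those layers, we lose only $\lambda^{O(N/L)}$, while the repetitions cost a further $K^{-N/2}$. The second factor wins once $K\ge\lambda^{O(1/L)}$.

\section{Counting even covers in worst-case hypergraphs}\label{sec:counting}

We now prove Lemma~\ref{lem:count}. Write
\[
m=Kr\lambda^{k/2},\qquad\text{so that}\qquad q=BL/K.
\]
We will choose $B\ge64k^5$, which ensures $\lambda\ge64k^5$ and $K\ge\max\{L,8k^3\}$. Constants in $O(\cdot)$ depend only on $k$, and not on $B$.

\paragraph{Hypergraph decomposition.}
We first bound all codegrees by grouping vertices into \emph{tokens}. A token is a label attached to a nonempty set of vertices, and its \emph{weight} is the size of that set. Different tokens may be attached to the same set. Each hyperedge is represented by tokens whose vertex sets partition it. We say that a hyperedge contains a set $R$ of tokens if its representation does, and we write $w(R)$ for the total weight of $R$. For $1\le s\le k$, put
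\[
\tau_s=\big\lceil K\max\{1,\lambda^{k/2-s}\}\big\rceil.
\]

\begin{algo}\label{alg:tokens}
Start with one token for each vertex. For $s=1,\dots,k$, repeat the following step while some set $R$ of tokens with $w(R)=s$ lies in more than $\tau_s$ hyperedges. Choose exactly $\tau_s$ of these hyperedges, create one new token attached to the vertices covered by $R$, and replace $R$ by this token in the chosen hyperedges.
\end{algo}

\begin{observation}\label{obs:tokens}
At the end, every set of tokens of total weight $s\ge1$ lies in at most $\tau_s$ hyperedges. The number of tokens of weight $s$ is at most $2km/\tau_s\le2kr\lambda^s$.
\end{observation}

\begin{proof}
A token created in round $s$ is not replaced in that round. So each hyperedge receives at most $k$ tokens in the round, and the round ends after at most $km/\tau_s$ steps. Later rounds create only heavier tokens, and they do not increase the number of hyperedges containing a set of weight $s$. Finally, there are $n\le r\lambda\le2m/\tau_1$ initial tokens.
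\end{proof}

For each hyperedge $e$, choose a heaviest token $z(e)$ as its \emph{center}. Divide the other tokens into two sets $a(e)$ and $b(e)$ by adding them one at a time to the lighter set. The weights $c,\alpha,\beta$ of the three parts satisfy $c+\alpha+\beta=k$ and $|\alpha-\beta|\le c$. Therefore
\begin{equation}\label{eq:balanced}
\alpha,\ \beta\le k/2\le c+\alpha,\ c+\beta.
\end{equation}
At least $m/k^2$ hyperedges have the same triple $(c,\alpha,\beta)$. Keep only these, and put $\kappa=\alpha+\beta=k-c$. Next, discard every hyperedge whose center is the center of fewer than $\tau_c/(4k^3)$ kept hyperedges. By Observation~\ref{obs:tokens}, the remaining hypergraph $\cH'$ has at least $m/(2k^2)$ hyperedges.

Let $\Omega$ be the set of ordered pairs of distinct hyperedges of $\cH'$ with the same center. Each hyperedge of $\cH'$ has between $\tau_c/(8k^3)$ and $\tau_c$ partners, so
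\begin{equation}\label{eq:omega}
|\Omega|\ge\frac{m\tau_c}{16k^5}\ge\frac{K^2r\lambda^{\kappa}}{16k^5}.
\end{equation}

\paragraph{Layers and states.}
Our Kikuchi graph has states as vertices and layers as edges.

\begin{definition}
A \emph{layer} is a tuple $y=((e_1,f_1),\dots,(e_r,f_r))\in\Omega^r$ whose $r$ centers are distinct. Its \emph{states} are the following pairs of multisets of tokens:
\[
\lft(y)=\Big(\biguplus_i a(e_i),\ \biguplus_i b(f_i)\Big),\qquad
\rgt(y)=\Big(\biguplus_i a(f_i),\ \biguplus_i b(e_i)\Big).
\]
\end{definition}

A layer contains $2r$ distinct hyperedges, and each state has total weight $\kappa r$. For a state $U$, let $\partial U\in\mathbb F_2^n$ be the sum, with multiplicity, of the indicator vectors of the vertex sets of its tokens. The centers cancel in each pair, so
\begin{equation}\label{eq:boundary}
\sum_{i=1}^r(\mathbf 1_{e_i}+\mathbf 1_{f_i})=\partial\lft(y)+\partial\rgt(y)\quad\text{in }\mathbb F_2^n.
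\end{equation}

\begin{observation}\label{obs:layers}
The following hold.
\begin{enumerate}
\item[(i)] For $v\le kr$, there are at most $e^{O(r)}\lambda^v$ pairs of multisets of tokens with total weight $v$.
\item[(ii)] Let $y$ be a uniformly random layer, and let $D\subseteq[r]$. Given the pairs outside $D$, each value of the pairs in $D$ has probability at most $(2/|\Omega|)^{|D|}$.
\end{enumerate}
\end{observation}

\begin{proof}
Let $N_s\le2kr\lambda^s$ be the number of tokens of weight $s$, and put $x=1/(2\lambda)$. The number in (i) is at most
\[
x^{-v}\prod_s(1-x^s)^{-2N_s}\le(2\lambda)^v\exp\Big(4\sum_sN_sx^s\Big)\le(2\lambda)^ve^{8kr}.
\]
For (ii), the fraction of $\Omega$ with a given center is at most $\tau_c^2/|\Omega|\le32k^5/(r\lambda)\le1/(2r)$. When we fill the positions in $D$ one at a time, there are thus at least $|\Omega|/2$ choices for each.
\end{proof}

We need a family of layers in which a state says little about the individual hyperedges.

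\begin{lemma}[Unpredictable layers]\label{lem:layers}
There is a nonempty family $\cY$ of layers such that the following hold for every $X\subseteq\cH$ with $|X|\le8rL$ and every integer $0\le s\le2r$.
\begin{enumerate}
\item[(a)] A uniform $y\in\cY$ has at least $s$ hyperedges in $X$ with probability at most $e^{O(r)}(L/K)^s\lambda^{-\kappa s/2}$.
\item[(b)] Conditioned on any possible value of $\lft(y)$, or on any possible value of $\rgt(y)$, this probability is at most $e^{O(r)}(L/K)^s$.
\end{enumerate}
\end{lemma}

\paragraph{Double counting pairs of walks.}
We first deduce the counting lemma.

\begin{proof}[Proof of Lemma~\ref{lem:count} by Lemma~\ref{lem:layers}]
Define a random walk $y_1,\dots,y_L$ as follows. Choose $y_1$ uniformly in $\cY$. Choose $y_{i+1}$ uniformly among the layers of $\cY$ that have the same right state as $y_i$ if $i$ is odd, and the same left state if $i$ is even. Both transition matrices are symmetric. Hence we can generate the same walk by choosing any one $y_i$ uniformly and moving outwards in both directions by these rules.

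The \emph{ends} of the walk are $\lft(y_1)$ and the state of $y_L$ that it would share with $y_{L+1}$. Take two independent walks. By Observation~\ref{obs:layers}(i) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:collision}
\Pr[\text{the walks have the same ends}]\ge e^{-O(r)}\lambda^{-2\kappa r}.
\end{equation}
Together the walks contain $T=4rL$ occurrences of hyperedges. Let $\mathbf E$ be the set of hyperedges that occur an odd number of times. If the ends agree, then \eqref{eq:boundary} telescopes and shows that $\mathbf E\in\cC_T(\cH)$.

Fix $E\in\cC_T(\cH)$ and put $N=T-|E|$. We claim that
\begin{equation}\label{eq:fixedE}
\Pr[\mathbf E=E]\le e^{O(T)}\,(L/K)^{T-N/2}\,\lambda^{-2\kappa r+\kappa N/(2L)}.
\end{equation}
Suppose that $\mathbf E=E$. Each member of $E$ occurs at least once, so at most $N$ occurrences are of hyperedges outside $E$. In each walk, take as its \emph{root} a layer with the fewest hyperedges outside $E$. The two roots have at most $N/L$ such occurrences in total.

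List the $2L$ layers as follows: the root of the first walk, its later layers in increasing order, its earlier layers in decreasing order, and then the second walk in the same way. Let $X_j$ consist of $E$ and the hyperedges of the first $j-1$ listed layers, so $|X_j|\le2T=8rL$. Let $s_j$ be the number of hyperedges of the $j$th listed layer that lie in $X_j$. An occurrence that is not counted is the first occurrence of a hyperedge outside $E$, and such a hyperedge occurs at least twice. Therefore
\begin{equation}\label{eq:profile}
\sum_{j=1}^{2L}s_j\ge T-\frac N2,\qquad s_1+s_{L+1}\ge4r-\frac NL.
\end{equation}

We take a union bound over the positions of the roots and the sequences $(s_j)$ satisfying \eqref{eq:profile}. There are at most $L^2(2r+1)^{2L}=e^{O(T)}$ choices. For a fixed choice, expose the layers in the listed order. The set $X_j$ is known before the $j$th layer is exposed. Given the past, each root is uniform in $\cY$, and each other layer is uniform in $\cY$ subject to one known state. By Lemma~\ref{lem:layers}, the sequence $(s_j)$ occurs with probability at most
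\[
e^{O(T)}\,(L/K)^{\sum_js_j}\,\lambda^{-\kappa(s_1+s_{L+1})/2}.
\]
Since $L/K\le1$, this proves \eqref{eq:fixedE}.

Now sum \eqref{eq:fixedE} over $E$ and compare with \eqref{eq:collision}. The factors $\lambda^{-2\kappa r}$ cancel. As $\kappa\le k$, there is a constant $A=A(k)$ such that
\[
\sum_{E\in\cC_T(\cH)}\Big(\frac LK\Big)^{|E|}\Big(\frac LK\,\lambda^{k/L}\Big)^{(T-|E|)/2}\ge A^{-T}.
\]
Replacing $L/K$ by $q=BL/K$ multiplies every term by at least $B^{T/2}$. The lemma follows with $B=\max\{4A^2,64k^5\}$.
\end{proof}

\paragraph{Deleting predictable layers.}
It remains to construct $\cY$. In the next two claims, $y$ is uniform among \emph{all} layers, and $z_i$ is the center of its $i$th pair. For a state $U=(U^1,U^2)$ and a token $z$, let
\[
\Delta_U(z)=\big|\{e\in\cH': z(e)=z,\text{ and } a(e)\subseteq U^1\text{ or }b(e)\subseteq U^2\}\big|.
\]
Given the left state $U$ and one member of a pair with center $z$, there are at most $\Delta_U(z)$ choices for the other member.

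\begin{claim}[Few partners]\label{claim:partners}
There is a constant $A_1=A_1(k)$ such that, with probability at least $7/8$,
\begin{equation}\label{eq:partners}
\sum_{i=1}^r\Delta_{\lft(y)}(z_i)\le A_1Kr.
\end{equation}
\end{claim}

\begin{proof}
By Markov's inequality, it suffices to show that each term has expectation $O(K)$. Fix $i$ and condition on $(e_i,f_i)$.

Let $Q$ be a fixed set of tokens with $w(Q)\le k/2$. If $Q\subseteq\bigcup_{j\ne i}a(e_j)$, then $Q$ has a partition $Q_1,\dots,Q_t$ whose parts lie in distinct hyperedges $e_j$ with $j\ne i$. At most $\tau_{w(Q_l)}\tau_c$ pairs in $\Omega$ have a first member containing $Q_l$. By Observation~\ref{obs:layers}(ii) and \eqref{eq:omega}, a given partition is realized with probability at most
\[
\prod_{l=1}^t\frac{2r\,\tau_{w(Q_l)}\tau_c}{|\Omega|}\le\prod_{l=1}^t64k^5\lambda^{-w(Q_l)}.
\]
Summing over the $O(1)$ partitions, $Q$ is covered with probability $O(\lambda^{-w(Q)})$.

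Now fix $R\subseteq a(e_i)$. At most $\tau_{c+w(R)}$ hyperedges $e\in\cH'$ have $z(e)=z_i$ and $a(e)\cap a(e_i)=R$. For each of them, apply the preceding bound to $Q=a(e)\setminus R$, whose weight is $\alpha-w(R)\le k/2$. The expected number of these hyperedges with $a(e)\subseteq U^1$ is
\[
O\big(\tau_{c+w(R)}\lambda^{w(R)-\alpha}\big)
=O\big(K\max\{\lambda^{w(R)-\alpha},\lambda^{k/2-c-\alpha}\}\big)=O(K),
\]
by \eqref{eq:balanced}. There are at most $2^k$ sets $R$. The condition $b(e)\subseteq U^2$ is handled in the same way, with $f_j$ and $\beta$ in place of $e_j$ and $\alpha$.
\end{proof}

For $I,J\subseteq[r]$, the \emph{$(I,J)$-part} of $y$ is $y_{I,J}=((e_i)_{i\in I},(f_j)_{j\in J})$. For a constant $A_2$ to be chosen, put
\[
\xi_{I,J}=A_2^{\,r}\,r^{-|I\cup J|}K^{-|I|-|J|}.
\]
A value of $y_{I,J}$ is \emph{predictable from $U$} if its probability given $\lft(y)=U$ exceeds $\xi_{I,J}$. A layer is \emph{left-good} if none of its parts is predictable from its left state.

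\begin{claim}[Deletion probability]\label{claim:good}
If $A_2=A_2(k)$ is large enough, then $y$ is left-good with probability at least $3/4$.
\end{claim}

\begin{proof}
Fix $I,J$, and put $D=I\cup J$ and $d=|D|$. Condition on the pairs outside $D$. We encode the values of the pairs in $D$ for which \eqref{eq:partners} holds and $y_{I,J}$ is predictable from $\lft(y)$.
\begin{itemize}
\item Give the contribution of these pairs to the left state. It has weight $\kappa d$, so there are at most $e^{O(r)}\lambda^{\kappa d}$ choices. This determines $U=\lft(y)$.
\item Give $y_{I,J}$. At most $1/\xi_{I,J}$ values are predictable from $U$. This determines $z_i$ for all $i\in D$.
\item Give the missing hyperedge for each $i\in I\triangle J$. By \eqref{eq:partners} and the inequality $x\le e^x$, the number of choices is at most
\[
\prod_{i\in I\triangle J}\Delta_U(z_i)\le K^{|I\triangle J|}e^{A_1r}.
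\]
\end{itemize}
Note that $|I|+|J|+|I\triangle J|=2d$. By Observation~\ref{obs:layers}(ii) and \eqref{eq:omega}, the total probability of these values is at most
\[
e^{O(r)}A_2^{-r}\Big(\frac{2K^2r\lambda^{\kappa}}{|\Omega|}\Big)^d\le e^{O(r)}A_2^{-r}.
\]
For large $A_2$, the sum over the $4^r$ choices of $(I,J)$ is at most $1/8$. Claim~\ref{claim:partners} accounts for another $1/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
Exchanging $e_i$ and $f_i$ for all $i$ preserves the uniform distribution and exchanges the two states. Call a layer \emph{good} if it is left-good both before and after this exchange. By Claim~\ref{claim:good}, at least half of all layers are good.

A \emph{fiber} is the set of all layers with a given left state, or the set of all layers with a given right state. Start with the good layers. Whenever the remaining layers make up a positive fraction less than $1/8$ of some fiber, delete those in that fiber. Each fiber is used at most once, and the fibers on each side partition the layers. So we delete at most a quarter of all layers. The remaining family $\cY$ contains at least a quarter of all layers, and at least an eighth of every fiber that it meets.

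If $s$ hyperedges of $y$ lie in $X$, then all entries of some part $y_{I,J}$ with $|I|+|J|=s$ lie in $X$. There are at most $4^r$ choices of $(I,J)$. Fix one, and put $d=|I\cup J|$ and $t=|I\cap J|$, so $s=d+t$. To specify the part, give $e_i$ for $i\in I$ and $f_j$ for $j\in J\setminus I$, and then give the unordered set $\{f_j:j\in I\cap J\}$. The centers are distinct, so they determine the positions of these last hyperedges. The number of possible parts is thus at most
\begin{equation}\label{eq:parts}
(8rL)^d\,\frac{(8rL)^t}{t!}\le e^r\,r^d(8L)^s.
\end{equation}

For (b), consider a fixed left state. Any part of a layer of $\cY$ with this state has conditional probability at most $8\xi_{I,J}$ under the uniform distribution on $\cY$. Multiplying by \eqref{eq:parts} gives $e^{O(r)}(L/K)^s$. Right states are symmetric.

For (a), a given part extends to the pairs in $I\cup J$ in at most $\tau_c^{d-t}$ ways. By Observation~\ref{obs:layers}(ii) and \eqref{eq:omega}, its probability under the uniform distribution on $\cY$ is at most
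\[
4\Big(\frac{2\tau_c}{|\Omega|}\Big)^{d-t}\Big(\frac2{|\Omega|}\Big)^t
\le e^{O(r)}\big(Kr\lambda^{k/2}\big)^{-(d-t)}\big(K^2r\lambda^{\kappa}\big)^{-t}
\le e^{O(r)}r^{-d}\big(K\lambda^{\kappa/2}\big)^{-s}.
\]
Multiplying by \eqref{eq:parts} proves (a).
\end{proof}

\section{Comparison with random hypergraphs}\label{sec:tight}

\subsection{The number of even covers}

To prove Theorem~\ref{thm:count}, we check that very small covers cannot account for the sum in Lemma~\ref{lem:count}.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Take $L=\lceil2k/\varepsilon\rceil$, $r=\lfloor g/(4L)\rfloor$ and $\lambda=Bn/r$. For large $C$ we have $r\ge1$, and so $g/2\le T\le g$. Also $\lambda=\Theta(n/g)$ and $q=\Theta(1/\rho_g)$, with constants depending only on $k$ and $\varepsilon$. For large $C$, the hypothesis therefore gives $q\le\lambda^{-\varepsilon}$, and hence $q\lambda^{k/L}\le\lambda^{-\varepsilon/2}$.

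Let $M_j$ be the number of even covers of size $j$, and put $M_0=1$. By Lemma~\ref{lem:count},
\[
\sum_{j=0}^TM_j\,q^j\lambda^{-\varepsilon(T-j)/4}\ge2^T.
\]
Choose $0<\gamma\le\min\{1/2,\varepsilon/(4k)\}$ so small that $(eB/\gamma)^{\gamma}\le\sqrt2$. We have $M_j\le m^j/j!$ and $mq\le BT\lambda^{k/2}$. So the terms with $j\le\gamma T$ contribute at most
\[
\lambda^{k\gamma T/2-\varepsilon T/8}\sum_{j\le\gamma T}\frac{(BT)^j}{j!}\le\Big(\frac{eB}{\gamma}\Big)^{\gamma T}\le2^{T/2}.
\]
The other terms sum to at least $2^T-2^{T/2}\ge T$, so one of them is at least $1$. For this $j\in(\gamma T,T]$ and large $C$, we get $M_j\ge q^{-j}\ge(\rho_g/C)^j\ge(\rho_j/C)^j$.
\end{proof}

\subsection{Optimality}

The matching bounds come from a standard first moment calculation, which we include for completeness.

\begin{proposition}\label{prop:random}
Let $\bH$ consist of $m$ distinct uniformly random $k$-subsets of $[n]$, or let it contain each $k$-subset independently with probability $m/\binom nk$. The expected number of even covers of size $j$ in $\bH$ is at most $(ek^{3k/2}\rho_j)^j$.
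\end{proposition}

\begin{proof}
An even cover of size $j$ in the complete hypergraph gives at least $j!$ sequences in $[n]^{kj}$ in which each vertex occurs an even number of times. Different covers give different sequences. By pairing equal entries, there are at most $(kjn)^{kj/2}$ such sequences. Each cover lies in $\bH$ with probability at most $(m/\binom nk)^j\le(mk^k/n^k)^j$. The bound follows from $j!\ge(j/e)^j$.
\end{proof}

Fix any constant $C$, and let $m=Cn(n/r)^{k/2-1}$. For large $n$, the probability $m/\binom nk$ is at most $r/n$. Moreover, $\rho_j=C(j/r)^{k/2-1}$. Summing Proposition~\ref{prop:random} over $1\le j\le cr$, for a small constant $c=c(k,C)>0$, shows that $\bH$ has girth greater than $cr$ with probability at least $0.99$. Thus the size $O(r)$ in Corollary~\ref{cor:main} is optimal for every $0<\varepsilon\le1$.

Finally, by Markov's inequality and a union bound, some hypergraph with exactly $m$ hyperedges has at most $(3ek^{3k/2}\rho_j)^j$ even covers of size $j$ for all $j\ge1$ at once. So the count in Theorem~\ref{thm:count} is optimal up to the constant $C$.

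\end{document}
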